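# What Narrow Agents Must Expose: A Sharp Width Threshold for Linearly Decodable Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

When does good decision-making force an agent's beliefs to be readable by a linear probe? Selection theorems show that low regret on bets forces memory to determine the predictive state, but they allow that state to be stored in any code. We study agents that bet through a linear readout of a $d$-dimensional memory, in a POMDP with $n\ge3$ hidden states. If $d\le 2n-3$, vanishing average regret on a rich evaluation forces a single linear map, followed by normalization, to recover the belief with vanishing error. No continuity, norm bound, margin or calibration is assumed. The bound is sharp: zero-regret agents can defeat every such probe at width $2n-2$ for some belief distributions, and at width $2n-1$ for every belief distribution with a density. Below the threshold, any two competent agents converge up to linear maps and scale.

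## 1 Introduction

In what form must a capable agent store what it knows?

Nayebi (2026) shows that low average regret on threshold bets makes the predictive state recoverable from an agent's policy. He also shows that minimal competent memories agree up to an invertible recoding. That recoding may be any bijection. Experiments test something stronger: they fit *linear* maps between systems, or from a network's activity to the Bayesian belief (Shai et al., 2024).

Suppose the agent bets through a linear readout, as a network with a linear output layer does. Its belief need not be linear in its memory for any obvious reason. Winning a bet requires only a score of the correct sign, and the size of the score may depend on the history and the bet in any way.

**Our contribution.** We find the largest width at which signs always force a linear code. With $n$ hidden states, it is $2n-3$.

| Memory width | Does vanishing regret force a normalized linear probe to succeed? |
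|---|---|
| $d<n$ | Vanishing regret is unattainable |
| $n\le d\le 2n-3$ | Yes, for every belief density (Theorem 1) |
| $d=2n-2$ | No, for some belief densities (Theorem 2) |
| $d\ge 2n-1$ | No, for every belief density (Theorem 2) |

Three features distinguish the positive result. **(i)** It assumes average regret only, and covers stochastic and greedy policies alike. **(ii)** The memory need not be minimal, continuous, or even a function of the belief. **(iii)** The guarantee is uniform over all agents, including those whose weights diverge as their regret falls.

Informally:

> An agent that bets well through a linear readout needs nearly twice the minimal width to keep its belief from a linear probe.

## 2 Related Work

Richens et al. (2025) and Cifuentes (2026) recover transition models from policies. Nayebi (2026), whose bets and regret we use, recovers predictive states. These results do not restrict the form of the decoder from memory. Yamins and Nayebi (2026) obtain linear alignment for minimal ReLU and softplus networks by propagating an assumed alignment of the terminal layer to earlier layers. We derive alignment at the readout layer from regret.

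Linear identifiability results use the *values* of a model's outputs. They assume equal output distributions (Roeder et al., 2021), close logits (Nielsen et al., 2026), or optimal cross-entropy (Zhou and Klindt, 2026). Closest in setting are Vafidis et al. (2025), who build on experiments of Johnston and Fusi (2023). They decode latent variables from a system that outputs correct posterior probabilities for many halfspace tasks. Their argument needs outputs that do not saturate, whereas an optimal bettor's choice probabilities do.

In geometry, Goaoc et al. (2018) prove that order-type statistics determine suitable planar measures up to a projective map, with exact agreement and no spare dimensions. Sign-rank bounds give the requirement $d\ge n$ (Hatami et al., 2023).

The number $2n-3$ appears in the work of Faran (1986) and of Gao and Ng (2021, Theorem 3.11). In that range, *holomorphic* maps that preserve orthogonality *exactly* are either null or linear up to a null part. The dimension count in our Lemma 2 adapts their idea of tracking the spans of images of subspaces. Here neither regularity nor exactness is available, and limits of low-regret agents can be null. Most of our proof addresses these difficulties and the passage from local probes to a global one.

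## 3 Notation and Setup

**Beliefs and bets.** Consider a finite POMDP with $n\ge3$ hidden states. Let $x(h)$ be the belief after history $h$, a point of the simplex $\Delta\subset\mathbb R^n$. A test $T$ consists of an action sequence and an event on the resulting observations. Its probability is $p_T(h)=\langle v_T,x(h)\rangle$ for some $v_T\in[0,1]^n$.

In a bet $g$, the agent reports $L$ or $R$. Reporting $L$ wins with probability $p_T(h)$. Reporting $R$ wins with probability $1-p_T(h)$ in a *fair bet*, and with a fixed probability $\lambda$ in a *threshold bet*. The advantage of $L$ is therefore $\ell(x):=\langle\ell,x\rangle$, where $\ell=2v_T-\mathbf 1$ or $\ell=v_T-\lambda\mathbf 1$.

**Linear-readout agents.** An agent of *width* $d$ has a memory $M(h)\in\mathbb R^d$ and readout vectors $\Psi(g)\in\mathbb R^d$. Both are arbitrary measurable maps. We require only that
$$\pi(L\mid h,g)\ge\tfrac12\ \text{ if }\langle M(h),\Psi(g)\rangle\ge0,\qquad \pi(L\mid h,g)\le\tfrac12\ \text{ if }\langle M(h),\Psi(g)\rangle\le0 .$$
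A bias term counts as one coordinate.

**Regret.** An *evaluation* consists of a POMDP and independent draws $h\sim\mathcal H$ and $g\sim D$. Let $\bar\delta=\mathbb E[1-V^\pi/V^\star]$, where $V^\pi$ and $V^\star$ are the agent's and the optimal winning probabilities. Regret is zero when $V^\star=0$. Since $V^\star\le1$, the regret decomposition of Nayebi (2026, Lemma 1) gives
$$\mathbb E\Big[\,|\ell(x)|\;\mathbf 1\{\ell(x)\langle M,\Psi\rangle\le0\}\Big]\le2\bar\delta. \tag{1}$$

**Probe error.** Multiplying $M(h)$ by a positive function of $h$ changes no signs, so a probe must be allowed to normalize its output. Write $[y]=y/\sum_i y_i$ and set
$$\operatorname{err}(M)=\inf_{A\in\mathbb R^{n\times d}}\ \mathbb E_h\min\big\{1,\ \big|[AM(h)]-x(h)\big|\big\}.$$
Here $|\cdot|$ is the Euclidean norm, and the loss is $1$ where $[AM]$ is undefined.

**Rich evaluations.** A pair of laws $(\mu,\nu)$ is *rich* if:

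- $\mu$ has a density on $\Delta$;
- $\nu$ is a law on $[-1,1]^n\setminus\{0\}$ under which $\ell/|\ell|$ has an almost everywhere positive density on the sphere.

A finite POMDP has only countably many histories, so we ask only for approximation. An evaluation is *$\delta$-close* to $(\mu,\nu)$ if the laws of $x$ and $\ell$ are within $\delta$ of $\mu$ and $\nu$ in Wasserstein distance.

**Proposition 1 (Close evaluations exist).** *For every rich pair and every $\delta>0$ there is a $\delta$-close evaluation that uses only fair bets. Its beliefs can be placed in any given set of full $\mu$-measure.*

## 4 Linear decodability below the threshold

**Theorem 1 (Low regret and width at most $2n-3$ force a linear probe).** *Let $n\ge3$, let $(\mu,\nu)$ be rich, and let $\varepsilon>0$. There is $\delta=\delta(n,\mu,\nu,\varepsilon)>0$ such that, on every $\delta$-close evaluation, every agent of width $d\le2n-3$ satisfies*
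$$\bar\delta\le\delta\quad\Longrightarrow\quad\operatorname{err}(M)\le\varepsilon .$$

Thus the memory contains an approximate unnormalized belief vector as a linear image. The remaining coordinates may hold anything.

The proof passes to a limit of agents with vanishing regret. Such a limit can degenerate, because different memory directions can dominate on different histories. We first construct coordinates in which the limiting scores remain nonzero near some decision boundary. A rank count then shows that the scores are locally of the form $a(h)\,b(g)\,\ell(x)$.

Any $n-1$ regions of belief space are crossed by a common decision boundary, so parts of them share a probe. One region fixes $n$ directions of the probe, and at most $d-n$ further regions fix the rest. The probe can then be carried to an arbitrary additional region provided that
$$1+(d-n)+1\le n-1,$$
which is the condition $d\le2n-3$.

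**Corollary 1 (Representational convergence up to linear maps and scale).** *If two agents satisfy the hypotheses of Theorem 1 on the same evaluation, there are matrices $A_1,A_2$, each with probe error at most $2\varepsilon$, such that*
$$\mathbb E_h\min\big\{1,\big|[A_1M_1]-[A_2M_2]\big|\big\}\le4\varepsilon.$$
*If the second agent has width $n$ and $\varepsilon$ is small enough in terms of $\mu$, then $A_2$ is invertible.*

In the last case, the linear map $A_2^{-1}A_1$ carries the first memory to the second up to a history-dependent scalar, with error measured in belief coordinates.

## 5 Failure above the threshold

**Theorem 2 (Wider agents can evade every linear probe).** *Let $(\mu,\nu)$ be rich. In each case below, there is $\varepsilon_0>0$ such that evaluations arbitrarily close to $(\mu,\nu)$ admit width-$d$ agents with zero regret and $\operatorname{err}(M)\ge\varepsilon_0$.*

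*(a) $d=2n-2$, and $\mu$ is carried by $n$ disjoint closed balls of positive mass, with no hyperplane intersecting all of them.*

*(b) $d=2n-1$, for any $\mu$.*

*(c) $d=3n-4$, for any $\mu$, with $M$ a cubic polynomial in the belief.*

Case (a) includes beliefs clustered near the $n$ vertices of the simplex. Every bet is then decided with a margin on at least one cluster. The agent can distort its score on that cluster at no cost, and these distortions can be chosen so that no single probe undoes them all. Case (c) shows that smoothness of the memory does not restore decodability. Padding with zeros extends each case to larger widths.

## 6 Discussion

For linear-readout agents, betting competence determines the form of the belief code as well as its content, up to width $2n-3$. In that range, a normalized linear probe must succeed, however the agent was built. Above it, the failure of such a probe is compatible with perfect decisions, so a guarantee of linear structure needs some further assumption.

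Two questions remain open. Theorem 1 is proved by compactness and gives no explicit dependence of $\delta$ on $\varepsilon$. Also, for a particular $\mu$ outside case (a), such as the uniform law, our results place the last forcing width at either $2n-3$ or $2n-2$ without deciding which.

## References

- R. M. Anderson (1976). A non-standard representation for Brownian motion and Itô integration. *Israel J. Math.* 25.
- M. Blum, M. Luby, R. Rubinfeld (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47.
- S. Cifuentes (2026). General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146.
- J. Faran (1986). The linearity of proper holomorphic maps between balls in the low codimension case. *J. Differential Geom.* 24.
- Y. Gao, S.-C. Ng (2021). Local orthogonal maps and rigidity of holomorphic mappings between real hyperquadrics. arXiv:2110.04046.
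- X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni, J. Volec (2018). Limits of order types. arXiv:1811.02236.
- H. Hatami, K. Hosseini, X. Meng (2023). A Borsuk–Ulam lower bound for sign-rank and its applications. *STOC*.
- W. J. Johnston, S. Fusi (2023). Abstract representations emerge naturally in neural networks trained to perform multiple tasks. *Nature Communications* 14.
- J. T. Kent, D. E. Tyler (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19.
- P. A. Loeb (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. *Trans. AMS* 211.
- A. Nayebi (2026). What capable agents must know: Selection theorems for robust decision-making under uncertainty. arXiv:2603.02491.
- B. Nielsen, E. Marconato, L. Gresele, A. Dittadi, S. Buchholz (2026). Logit distance bounds representational similarity. arXiv:2602.15438.
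- J. Richens, D. Abel, A. Bellot, T. Everitt (2025). General agents contain world models. arXiv:2506.01622.
- G. Roeder, L. Metz, D. Kingma (2021). On linear identifiability of learned representations. *ICML*.
- A. Shai et al. (2024). Transformers represent belief state geometry in their residual stream. *NeurIPS*.
- P. Vafidis, A. Bhargava, A. Rangel (2025). Disentangling representations through multi-task learning. *ICLR*.
- D. Yamins, A. Nayebi (2026). Contravariance theory: Strong alignment for minimal solutions to hard tasks. arXiv:2607.08561.
- J. Zhou, D. Klindt (2026). Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851.

---

# Supplementary Material

## A Proof of Proposition 1

Approximate $\mu$ by a finitely supported law $\mu'$ whose support spans $\mathbb R^n$ and lies in the given set and in the interior of $\Delta$. Let $\bar x$ be its mean. Draw the hidden state from $\bar x$ and keep it fixed. The observations are the points $o$ of the support, emitted independently in state $i$ with probability $\mu'(o)o_i/\bar x_i$. The first observation has law $\mu'$, and the belief after observing $o$ is $o$.

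The $n$ emission laws are distinct and have full support. In a long test, the first half of the observations therefore identifies the state with high probability. The second half supplies events whose probability in that state is close to any prescribed value. So the vectors $v_T$ are dense in $[0,1]^n$, and fair bets can approximate $\nu$. ∎

## B Kernels with exactly correct signs

We use the following terms from here on.

- A measurable set is *positive* if it has positive measure.
- The *shadow* of an event is the set where the density of $x$, restricted to that event, is positive. Shadows for $\ell$ are defined likewise.
- A vector $\ell$, or its hyperplane, *meets* an event if $\{\ell=0\}$ intersects the shadow in positive $(n-2)$-dimensional measure. This is well defined for almost every $\ell$.
- A *cell* of a random vector $u$ is a positive event $C$ with a subspace $E_C$ such that, on $C$, $u$ lies almost surely in $E_C$ and almost never in any given proper subspace of $E_C$.

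Every positive event contains a cell: take a subspace of least dimension that has positive mass. So every event splits, up to a null set, into countably many cells. A positive subset of a cell is a cell with the same subspace.

The first lemma is a standard self-correction argument in the style of Blum et al. (1993).

**Lemma 1.** *Let $\phi,\chi,\psi$ be Borel functions with $\phi(s)+\chi(t)=\psi(s+t)$ on a positive set $Y\subset\mathbb R^2$. Then for some $\theta$, both $\phi(s)-\theta s$ and $\chi(t)-\theta t$ are constant on a positive subset of $Y$.*

*Proof.* Rescale at a density point so that $Y$ fills all but $e=1/100$ of the unit square. For $|r|\le e$, both $(s+r,t)$ and $(s,t+r)$ lie in $Y$ for all but $4e$ of the square, and then
$$\phi(s+r)-\phi(s)=\chi(t+r)-\chi(t).$$
Fixing a suitable $t$ shows that the left side equals a constant $c(r)$ for all but $4e$ of the $s$. Hence the right side equals $c(r)$ for all but $8e$ of the $t$. The function $c$ is measurable and, by a union bound, locally additive. So $c(r)=\theta r$.

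If the value $\phi(s)-\theta s$ is attained only on a null set, then $\phi(s+r)-\phi(s)\ne\theta r$ for almost every $r$. Such $s$ therefore have measure at most $4e$, and the analogous $t$ have measure at most $8e$. Only countably many values are attained on positive sets, and the claim follows. ∎

**Lemma 2 (Local linearity).** *Let $d\le2n-3$. Let $(x,u)\in\Delta\times\mathbb R^d$ and $(\ell,v)\in S^{n-1}\times\mathbb R^d$ be independent, where $x$ and $\ell$ have densities. Suppose that, almost surely, $\ell$ meets the shadow of $x$ and $\ell(x)\langle u,v\rangle>0$. Then there are sets of positive probability for $(x,u)$ and for $(\ell,v)$ on whose product*
$$\langle u,v\rangle=a(x,u)\,b(\ell,v)\,\ell(x),\qquad a,b\neq0.$$

*Proof.* Restrict to a cell of $u$ and a cell of $v$ on which the hypotheses persist, and quotient by the two kernels of the pairing. We may then assume that $u$ and $v$ give no mass to proper subspaces of $\mathbb R^d$.

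Let $U$ and $B$ be the shadows of $x$ and $\ell$. Represent $u$ as a Borel function of $\xi=(x,\omega)\in U\times[0,1]$ and $v$ as a Borel function of $\zeta=(\ell,\omega')\in B\times[0,1]$. The auxiliary coordinates are always drawn independently and uniformly. Put $F(\xi,\zeta)=\langle u,v\rangle$, and identify $x$ with the line it spans.

We use the following consequence of Lusin's theorem.

**(L)** If $Y_t\to Y$ in probability and the laws converge in total variation, then $f(Y_t)\to f(Y)$ in probability for every Borel $f$.

**1. The score vanishes on ties.** Let $(e,\ell)$ be a uniform orthonormal pair, let $x$ be the line through $e$, and put $\ell_t=\ell\cos t+e\sin t$. For almost every $t$, the sign condition holds almost surely at $(x,\ell_t)$ whenever this pair lies in $U\times B$. Each $\ell_t$ is uniform. Letting $t\to0$ from both sides and applying (L) gives $F=0$ for almost every orthogonal pair in $U\times B$.

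**2. Some block has rank one.** Draw a uniform flag $0=L_0\subset\dots\subset L_n=\mathbb R^n$. *Block $k$* consists of the rows $\xi$ with $x\subset L_k$ and the columns $\zeta$ with $\ell\perp L_{k-1}$, with their uniform measures. With positive probability, $L_1\in U$ and a unit normal of $L_{n-1}$ lies in $B$. Almost surely on this event, every block has a positive set of rows in $U$ and of columns in $B$.

For $j<k$, a random row of block $j$ and a random column of block $k$ form a uniform orthogonal pair, so $F=0$ there. For $j=k$ the pair has a density, so $F\ne0$. Thus $F$ is block triangular with nonzero diagonal blocks, and in particular $d\ge n$.

If each block $2,\dots,n-1$ had a nonzero $2\times2$ minor with positive probability, sampling would give a submatrix of rank $2(n-2)+2>d$. Hence there is $k\in\{2,\dots,n-1\}$ such that, on a positive event $\mathcal E$ of flags, block $k$ has positive sets of rows and columns and almost all of its $2\times2$ minors vanish.

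**3. Ratios of scores have atoms along pencils.** Given $(\xi,\zeta,\zeta')$ in the domain, put $P=\ell^\perp\cap\ell'^\perp$ and $H=P+\mathbb Rx$. Call the triple *tame* if
$$\frac{F(\xi',\zeta)}{F(\xi',\zeta')}=\frac{F(\xi,\zeta)}{F(\xi,\zeta')} \tag{2}$$
for a positive set of $\xi'\in(H\cap U)\times[0,1]$.

Draw a uniform flag, and then draw $\xi,\xi',\zeta,\zeta'$ independently from block $k$. Since $k\le n-1$, the pair $(\ell,\ell')$ has a density. Given this pair, $L_{k-1}$ is uniform in $P$. Given $L_{k-1}$ as well, $x$ has a density. So the triple $(\xi,\zeta,\zeta')$ has a density, and conditionally on it $L_{k-1}$ has a density in the Grassmannian of $P$. Because $L_k=L_{k-1}+\mathbb Rx$ and $k\ge2$, the point $x'$ then has a conditional density in $H$.

Consequently (2) almost never holds for a triple that is not tame. On $\mathcal E$, it holds for almost every quadruple of the block that lies in the domain. So on $\mathcal E$, almost every triple in the domain is tame.

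Put $N=2n-1$, and draw $\xi,\zeta_1,\dots,\zeta_N$ from block $k$. With positive probability, all triples $(\xi,\zeta_i,\zeta_j)$ with $i\ne j$ are tame. Now apply independent rotations to $x,\ell_1,\dots,\ell_N$, each uniform in a small neighborhood of the identity. Each triple has a density, so its law changes little in total variation. By (L), all triples remain tame with positive probability. The rotated tuple has a joint density. Thus all triples are tame on a positive set of tuples $(\xi,\zeta_1,\dots,\zeta_N)$.

**4. The scores are powers.** For a positive set of $(\zeta_1,\dots,\zeta_N)$, the corresponding set $Y$ of rows is positive. Discarding a null set, we may assume that:

- any $n$ of the $\ell_i$ are independent;
- the matrices $\ell_i\ell_i^\top$ are independent, which is possible since $N\le n(n+1)/2$;
- the $v_i$ span $\mathbb R^d$, and $v_1,v_2$ are not parallel.

Fix such a tuple and write $F_i=F(\cdot,\zeta_i)$. On each level set of $\ell_i/\ell_j$, the ratio $F_i/F_j$ has countably many atoms. These can be enumerated by Borel functions of the level (Lusin–Novikov). Shrink $Y$ to a positive subset that lies in one chamber of the hyperplanes $\ell_i^\perp$ and on which
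$$\log|F_i/F_j|=\phi_{ij}\big(\log|\ell_i(x)/\ell_j(x)|\big)$$
for Borel functions $\phi_{ij}$.

For $j\ge3$, the pair $(s,t)=(\log|\ell_1/\ell_2|,\log|\ell_2/\ell_j|)$ has a density on $Y$, and $\phi_{12}(s)+\phi_{2j}(t)=\phi_{1j}(s+t)$. Apply Lemma 1 for $j=3,\dots,N$ in turn, shrinking $Y$ each time. The slopes agree because $\phi_{12}$ is common to all the equations. We obtain
$$F_i(\xi)=a(\xi)\,c_i\,|\ell_i(x)|^\theta\quad\text{on }Y,\qquad a,c_i\ne0 .$$

**5. The power is one.** Since $N>d$, the $F_i$ are linearly dependent. By homogeneity and analyticity, the functions $|\ell_i|^\theta$ are dependent on the whole chamber. Their Hessians are $\theta(\theta-1)|\ell_i|^{\theta-2}\ell_i\ell_i^\top$, so $\theta\in\{0,1\}$. If $\theta=0$, then $u$ is orthogonal on $Y$ to a nonzero combination of $v_1$ and $v_2$, which is impossible.

So $\theta=1$. Absorbing signs into the $c_i$, we get $u=a\,Rx$ on $Y$ for a matrix $R$ with $R^\top v_i=c_i\ell_i$ for all $i$. This matrix is onto because $u$ spans $\mathbb R^d$, and injective because the $\ell_i$ span $\mathbb R^n$.

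Since $N-1\ge n+1$, the first $N-1$ pairs $(\ell_i,v_i)$ determine $R$ up to scale. By Fubini we can fix those pairs while $\zeta_N$ varies in a positive set. So the sets $\{u\in(\mathbb R\setminus0)\,Rx\}$ and $\{R^\top v\in(\mathbb R\setminus0)\,\ell\}$ are both positive, and they have the required property. ∎

## C Proof of Theorem 1

### C.1 Passing to a limit

Suppose the theorem fails for some $d\le2n-3$ and $\varepsilon\in(0,1)$. For each $k$, take a $1/k$-close evaluation and an agent with regret at most $1/k$ and probe error greater than $\varepsilon$.

Adjoin to the history an independent standard Gaussian $\Xi\in\mathbb R^d$, and put $M^\pm=M\pm\tau_k\Xi$. Choose $\tau_k>0$ so small that the left side of (1) is at most $3/k$ for $M^+$. Until the last step we write $M$ for $M^+$. It gives no mass to proper subspaces.

Take the ultraproduct along a nonprincipal ultrafilter, and let $\mathbf H$ and $\mathbf G$ be the Loeb probability spaces of histories and bets. An object is *internal* if it is given by a sequence of ordinary objects. We write $\operatorname{st}$ for the standard part, and $o(c)$ for a quantity whose norm divided by $|c|$ is infinitesimal. We use these standard facts (Loeb, 1975; Anderson, 1976):

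- Every measurable set differs from an internal set by a null set.
- Expectation commutes with $\operatorname{st}$ for bounded internal functions.
- The Loeb measure of a product extends the product of the Loeb measures.
- Every finite measure that is absolutely continuous with respect to a Loeb measure is induced by an internal density.

From now on, $x$ and $\ell$ denote standard parts. They have laws $\mu$ and $\nu$, and we rescale $\ell$ to unit length. By (1), $\ell(x)\langle M,\Psi\rangle>0$ almost everywhere.

A *frame* is an invertible hyperreal $d\times d$ matrix $G$. It defines unit vectors
$$u_G=\operatorname{st}\frac{GM}{|GM|},\qquad v_G=\operatorname{st}\frac{G^{-\top}\Psi}{|G^{-\top}\Psi|},\qquad\text{with }\ \ell(x)\langle u_G,v_G\rangle\ge0\ \text{ a.e.} \tag{3}$$
To use Lemma 2, we need a frame in which this inequality is strict near some ties.

### C.2 Finding a frame

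**Lemma 3 (Two points on a random hyperplane).** *Let $z,z'$ be independent and uniform in a bounded positive set $Q\subset\mathbb R^{n-2}$, and let $\Gamma$ be an independent standard Gaussian in $\mathbb R^{n-1}$. Put $X=(z,\langle\Gamma,(1,z)\rangle)$ and $X'=(z',\langle\Gamma,(1,z')\rangle)$, and let $\gamma$ be the law of $X$.*

*(a) $\Pr[X,X'\in T]/\gamma(T)\to0$ uniformly as $\gamma(T)\to0$.*

*(b) There is $K<\infty$ such that every countable Borel coloring $c$ has a color of $\gamma$-measure at least $1-K\Pr[c(X)\ne c(X')]$.*

*Proof.* Let $\hat z=(1,z)/|(1,z)|$, and expand $f(X)=\sum_jf_j(z)H_j(\langle\Gamma,\hat z\rangle)$ in orthonormal Hermite polynomials. The operator $\mathcal Rf=\mathbb E[f(X)\mid\Gamma]$ satisfies
$$\|\mathcal Rf\|^2=\mathbb E\,f(X)f(X')=\sum_{j\ge0}\mathbb E\big[\langle\hat z,\hat z'\rangle^jf_j(z)f_j(z')\big].$$
The $j$th term is at most $\rho_j\|f_j\|^2$, where $\rho_j=(\mathbb E\langle\hat z,\hat z'\rangle^{2j})^{1/2}$. These numbers decrease to $0$, and $\rho_1<1$.

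Each Hermite degree is mapped into a finite-dimensional space, so $\mathcal R$ is compact. As $\gamma(T)\to0$, the functions $\mathbf 1_T/\sqrt{\gamma(T)}$ tend weakly to zero. This gives (a).

We also have $\|\mathcal Rf\|^2\le(\mathbb Ef)^2+\rho_1\operatorname{Var}f$. Summing over the indicators of the colors, whose masses we call $q_c$, gives
$$\Pr[c(X)\ne c(X')]\ge(1-\rho_1)\Big(1-\sum_c q_c^2\Big)\ge(1-\rho_1)\big(1-\max_c q_c\big).\qquad∎$$

**Lemma 4 (A frame of full rank).** *Let $S\subset\mathbf H$ be positive, and let $B$ be a positive set of hyperplanes meeting $S$. There is a frame $G$ such that, for a positive set of $\ell\in B$, the subspaces of the $u_G$-cells of $S$ met by $\ell$ together span $\mathbb R^d$.*

*Proof.* Up to null sets of hyperplanes, this span does not depend on the partition into cells. Let $r\ge1$ be the largest dimension that it attains, in any frame, on a positive subset of $B$. Suppose $r<d$.

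Choose a maximizing frame and use it as coordinates. There are disjoint cells $S_1,\dots,S_q$, whose subspaces $E_i$ have an $r$-dimensional sum $E$, and a positive set $B'\subset B$ of hyperplanes meeting every $S_i$. Rotate so that $E=\mathbb R^r\times0$, and split $M=(M',M'')$ accordingly. Then $M''=o(|M'|)$ on the $S_i$. We will magnify $M''$ nearly as far as possible, and show that it could have been magnified further.

**1. A nearly Gaussian family of hyperplanes.** Use affine coordinates $x=(z,t)\in\mathbb R^{n-2}\times\mathbb R$, and write hyperplanes as graphs $t=p(z)$. Let $U_i$ be the shadow of $S_i$. By Lebesgue differentiation and Fubini, there is a density point $p_0$ of $B'$ with the following property. Each set $Q_i=\{z:(z,p_0(z))\in U_i\}$ is positive, and for almost every $z\in Q_i$, the point $p_0(z)$ is a density point of the vertical section of $U_i$.

Put $p(z)=p_0(z)+\rho\langle\Gamma,(1,z)\rangle$. Let $X_i,X_i'$ be the points of this hyperplane above two independent uniform points of $Q_i$, and let $\gamma_i$ be their common law. Lemma 3 applies with constants independent of $\rho$.

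Fix a small real $\eta>0$. Call a quantity *negligible* if its ratio to $\eta$ is bounded by a function that tends to zero with $\eta$ and depends only on the $Q_i$. Choose a real $\rho>0$ so small that $\Pr[p\notin B']\le\eta^2$ and $\gamma_i(U_i)\ge1-\eta^2$ for all $i$.

Reweight the measure on $S_i$ by a function of $x$ so that $x$ has distribution $\gamma_i|_{U_i}$. Let $\alpha$ be an internal measure, given by a density, that induces the sum of these $q$ measures.

**2. Maximal magnification.** Define, internally,
$$s_*=\inf\big\{s>0:\ \alpha\big(|M''-\Lambda M'|>s|M'|\big)\le\eta\ \text{ for some matrix }\Lambda\big\}.$$
The value $s=1$ is admissible. Also $s_*>0$, because $M$ gives no mass to proper subspaces and the Grassmannian is compact. Choose an admissible pair $(s,\Lambda)$ with $s\le2s_*$, and let $T$ be its exceptional set. Define a new frame by
$$G'M=\big(M',\ (M''-\Lambda M')/s\big).$$
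Partition each $S_i\cap T$ and each $S_i\setminus T$ into $u_{G'}$-cells.

**3. Most hyperplanes see a graph.** Call $p$ *good* if it lies in $B'$ and meets every $S_i\setminus T$. The complement of the shadow of $S_i\setminus T$ has $\gamma_i$-measure at most $\eta+\eta^2$. If $p$ fails to meet $S_i\setminus T$, then $X_i$ and $X_i'$ almost surely both lie in that complement. By Lemma 3(a), the probability that $p$ is not good is negligible.

On a new cell $C\subset S_i\setminus T$, the first block of $u_{G'}$ is a positive multiple of the old limit direction. So $E_C$ projects onto $E_i$. For good $p$, the new cells met by $p$ therefore span a space that projects onto $E$. By maximality of $r$, this space is almost surely the graph of a real linear map $\Lambda_p$ on $E$.

Now let $C\subset S_i$ be any new cell met by such a $p$. On $C$, the vector $u_{G'}$ lies in this graph, so its first block is nonzero. Hence
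$$E_C=\operatorname{graph}(\Lambda_p|_{E_i}). \tag{4}$$

**4. The graph is nearly constant.** Color each point $x$ by the subspace $c_i(x)$ spanned by the $E_C$, over the new cells $C\subset S_i$ whose shadow contains $x$. There are countably many colors. By (4), if $p$ is good and $X_i\in U_i$, then almost surely $c_i(X_i)=\operatorname{graph}(\Lambda_p|_{E_i})$. The same holds for $X_i'$.

So $\Pr[c_i(X_i)\ne c_i(X_i')]$ is negligible. By Lemma 3(b), one color $c_i^*$ covers all but a negligible $\gamma_i$-measure. For small $\eta$, there is positive probability that $p$ is good and that every $X_i$ lies in $U_i$ and has color $c_i^*$. Thus all the $c_i^*$ lie in the graph of a single real map $\Lambda_0$.

Almost everywhere on $S_i$ we have $u_{G'}\in c_i(x)$. Therefore, outside a set of negligible $\alpha$-measure,
$$M''-(\Lambda+s\Lambda_0)M'=o(s|M'|).$$
For small $\eta$, this makes $s/4$ admissible. But $s/4<s_*$, a contradiction. ∎

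### C.3 Local probes

A hyperreal $n\times d$ matrix $A$ *decodes* a positive set $S\subset\mathbf H$ if
$$AM=y\,(x+o(1))\quad\text{a.e. on }S$$
for some nonzero hyperreal *multiplier* $y=y(h)$. Such a matrix has rank $n$. Decoding $\ell$ from $\Psi$ on a set of bets is defined in the same way.

**Lemma 5 (The multiplier is unique).** *If $A$ and $A'$ decode the same positive set with multipliers $y$ and $y'$, then $y'=c\,y\,(1+o(1))$ almost everywhere on it, for a hyperreal constant $c\ne0$. The same holds for bets.*

*Proof.* Take the set to be internal, and scale $A'$ so that $|A'M|/|AM|$ has median $1$ on it. The unit vector in the direction $(AM,A'M)$ has standard part $(\sigma x,\sigma'x)$ with $(\sigma,\sigma')\ne0$. It lies in a fixed real subspace of $\mathbb R^{2n}$ of dimension at most $d\le2n-3$.

So there are two independent pairs of linear forms, $(f,f')$ and $(e,e')$, with
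$$\sigma f(x)+\sigma'f'(x)=0=\sigma e(x)+\sigma'e'(x).$$
Then $fe'=f'e$ on a positive set, and hence identically. If $f$ and $f'$ were independent, unique factorization would make the two pairs proportional. So $f$ and $f'$ are multiples of one nonzero form, and the ratio $\sigma:\sigma'$ is almost everywhere constant. By the choice of median, it is $\pm1$. The proof for bets is identical. ∎

**Lemma 6 (A common probe for $n-1$ sets).** *Any positive sets $S_1,\dots,S_q\subset\mathbf H$ with $q\le n-1$ have positive subsets whose union is decoded by one matrix.*

*Proof.* Repeating sets if necessary, draw $n-1$ independent uniform points from the shadows. The hyperplane through them has a density, and given the hyperplane, the points have densities in it. So a positive set of hyperplanes meets every $S_i$. By richness, the bets with these hyperplanes form a positive set $\mathbf B_0\subset\mathbf G$.

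Given a positive $\mathbf B_{i-1}\subset\mathbf B_0$, apply Lemma 4 to $S_i$ and the shadow of $\mathbf B_{i-1}$. Since $v_G\ne0$, there are a cell $C\subset S_i$ and a positive subset of $\mathbf B_{i-1}$ on which $\ell$ meets $C$ and $v_G\not\perp E_C$. On their product, the inequality in (3) is almost surely strict, so Lemma 2 applies.

We have $\langle M,\Psi\rangle=|GM|\,|G^{-\top}\Psi|\,(\langle u_G,v_G\rangle+o(1))$. Lemma 2 therefore gives positive sets $S_i'\subset S_i$ and $\mathbf B_i\subset\mathbf B_{i-1}$ with
$$\langle M(h),\Psi(g)\rangle=a_i(h)\,b_i(g)\,\big(\ell(x)+o(1)\big)\quad\text{on }S_i'\times\mathbf B_i, \tag{5}$$
where $a_i$ and $b_i$ take nonzero hyperreal values.

Choose $n$ histories in $S_i'$ with independent beliefs, and solve (5) for $\ell$. This gives a matrix that decodes $\ell$ on $\mathbf B_q$ with multiplier $b_i$. By Lemma 5, $b_i=c_ib_1(1+o(1))$ almost everywhere on $\mathbf B_q$.

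Now choose $n$ bets $g_j\in\mathbf B_q$, with independent $\ell_j$, at which these relations hold for every $i$. On $S_i'$,
$$\langle M,\Psi(g_j)/b_1(g_j)\rangle=c_ia_i\,(\ell_j(x)+o(1)),\qquad j=1,\dots,n.$$
Solving for $x$ gives one matrix that decodes every $S_i'$. ∎

### C.4 A global probe

The next normalization is the multivariate $t$ scatter matrix of Kent and Tyler (1991). We include the short proof.

**Lemma 7.** *Let $W$ be a random vector in $\mathbb R^d$ giving no mass to proper subspaces, and let $0<\tau<1/d$. For some invertible $G$, the vector $w=GW/\sqrt{1+|GW|^2}$ satisfies $\mathbb E\,ww^\top=\tau I$.*

*Proof.* Consider
$$J(G)=\mathbb E\log\frac{1+|GW|^2}{1+|W|^2}-2\tau\log|\det G|.$$
Let $s_1$ and $s_d$ be the largest and smallest singular values of $G$, and fix $0<\beta<\min\{\tau,1-d\tau\}$. There is $c>0$, independent of $G$, such that $|GW|\ge cs_1$ and $|W|\le1/c$ with probability at least $1-\beta$. The integrand is always at least $-2\log^+(1/s_d)$. Hence
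$$J(G)\ge2(1-\beta-d\tau)\log^+s_1+2(\tau-\beta)\log^+(1/s_d)-O(1).$$
So $J$ attains its minimum, and the first-order condition there is the stated identity. ∎

Fix $\eta=\varepsilon/5$. We first find a matrix that decodes a set of measure at least $1-2\eta$.

**1. The case $n=3$.** By Lemma 6, some $A$ decodes a positive set $S$. So $d=3$ and $A$ is invertible. For any positive $X$, some $A'$ decodes positive parts of both $S$ and $X$. Apply Lemma 5 at three histories with independent beliefs. After scaling, it gives $A'A^{-1}=I+o(1)$. So $A$ decodes a positive part of every positive $X$, and hence almost all of $\mathbf H$.

In steps 2–4, assume $n\ge4$.

**2. A common scale.** By Lemma 6 and exhaustion, there are disjoint positive internal sets $S_1,\dots,S_K$, decoded by matrices $A_i$, whose union $S$ has measure at least $1-\eta$. Define $y=\mathbf 1^\top A_iM$ on $S_i$, and discard the internal null set where $y=0$. By Lemma 5, any matrix decoding positive parts of $S_i$ and $S_j$ has multipliers $c_iy$ and $c_jy$ there, for constants $c_i,c_j$.

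We claim that $r_{ij}=c_j/c_i$ is independent of the matrix, up to a factor $1+o(1)$. Let $A$ decode $P_i\cup P_j$ and let $A'$ decode $P_i'\cup P_j'$, where $P_i,P_i'\subset S_i$ and $P_j,P_j'\subset S_j$ are positive. Since $n-1\ge3$, a third matrix decodes positive parts of $P_i,P_j,P_j'$. A fourth decodes positive subsets of the first and last of those parts, and of $P_i'$.

In the sequence $A$, third, fourth, $A'$, consecutive matrices decode a common set that is positive in both $S_i$ and $S_j$. By Lemma 5 they give the same ratio, which proves the claim.

Applying Lemma 6 to $S_1,S_i,S_j$ gives $r_{1i}r_{ij}=r_{1j}(1+o(1))$. Replace each $A_i$ by $r_{1i}A_i$, redefine $y$ accordingly, and put $W=M/y$. Every matrix that decodes a positive subset of $S$ can now be scaled so that, on that subset,
$$AW=x+o(1). \tag{6}$$

**3. At most $n-2$ cells span the memory space.** Apply Lemma 7 internally to $W$ conditioned on $S$, with $\tau=\eta/d$, and use the resulting frame as coordinates. Put $w=W/\sqrt{1+|W|^2}$ and $\bar w=\operatorname{st}w$. The cells of $\bar w$ span $\mathbb R^d$. Since $\mathbb E[|\bar w|^2\mid S]=\eta$, the set $S^{\mathrm f}\subset S$ on which $W$ is finite has measure at least $1-2\eta$.

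Choose a cell $C_0\subset S^{\mathrm f}$ of $\bar w$, and let $k=\dim E_{C_0}$. Add cells $C_1,\dots,C_q$, each enlarging the total span $E$. Stop when $E=\mathbb R^d$ or $q=n-2$. Then $\dim E\ge k+q$. By Lemma 6, after shrinking the cells, one matrix $A$ satisfies (6) on all of them.

Write its singular value decomposition as $A=\sum_{j=1}^n\sigma_je_jf_j^\top$.

- If $\sigma_j$ is infinite, then $\operatorname{st}f_j\perp E$, because $Aw$ is finite on the cells. There are at most $d-k-q$ such indices.
- If $\sigma_j$ is finite, then on $C_0$ the function $\langle\operatorname{st}e_j,x\rangle$ is a linear function of $\operatorname{st}W\in E_{C_0}$. These functions of $x$ are linearly independent, so there are at most $k$ such indices.

Thus $n\le d-q$, and so $q\le n-3$. The construction must have stopped because $E=\mathbb R^d$.

**4. The probe extends.** Let $X\subset S^{\mathrm f}$ be positive. The list $C_0,\dots,C_q,X$ has at most $n-1$ members, so some $A'$ satisfies (6) on positive parts of all of them.

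On those parts of the $C_j$, we have $(A'-A)w=o(1)$. They contain $d$ histories whose vectors $\bar w$ form a basis. Hence $A'-A=o(1)$. Since $W$ is finite on $X$, the matrix $A$ satisfies (6) on a positive part of $X$. As $X$ was arbitrary, $A$ decodes almost all of $S^{\mathrm f}$.

**5. Removing the noise.** For every $n\ge3$, we now have $AM^+=y_+(x+o(1))$ on a set of measure at least $1-2\eta$. By symmetry of $\Xi$, the same matrix satisfies $AM^-=y_-(x+o(1))$ on a set of the same measure. On the intersection,
$$A(M^+-M^-)=(y_+-y_-)\,x+o(|y_+|+|y_-|).$$

The left side is a multiple of $A\Xi$, which is independent of $x$. Since $\mu$ has no atoms, the limit direction of $A\Xi$ is almost never parallel to $x$. Therefore $y_-=y_+(1+o(1))$ almost everywhere on the intersection.

The original memory is $(M^++M^-)/2$, so $A$ decodes it on a set of measure at least $1-4\eta$. The ultralimit of the probe errors is then at most $4\eta<\varepsilon$. This contradicts the choice of agents. ∎

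## D Proof of Corollary 1

We may take $\delta\le\varepsilon$ in Theorem 1. Choose $A_1,A_2$ with probe error at most $2\varepsilon$, and apply the triangle inequality.

If $A_2$ is square and singular, then $[A_2M_2]$ lies in a proper subspace. Since $\mu$ has a density, compactness gives a positive lower bound on $\mathbb E_\mu\min\{1,\operatorname{dist}(x,H)\}$, uniformly over proper subspaces $H$. For small $\varepsilon$, this is incompatible with probe error $2\varepsilon$ on a $\delta$-close evaluation. ∎

## E Proof of Theorem 2

**1. A criterion.** Let $\Omega\subset\Delta$ have full $\mu$-measure. Let $\Phi:\Delta\to\mathbb R^d$ be bounded and continuous $\mu$-almost everywhere, with coordinates linearly independent in $L^2(\mu)$, and let $V$ be their span. Suppose that:

1. for every $\ell$, some function in $V$ has the same sign as $\ell(x)$ throughout $\Omega$;
2. if $y$ and all the products $yx_j$ agree $\mu$-almost everywhere with elements of $V$, then $y=0$ almost everywhere.

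Take evaluations converging to $(\mu,\nu)$ with beliefs in $\Omega$, using Proposition 1. By condition 1, a greedy agent with $M=\Phi(x)$ has zero regret on each of them.

Suppose its probe error tended to zero along a subsequence. Scale nearly optimal probes to norm one and pass to a limit $A\ne0$. By weak convergence, $A\Phi(x)=y(x)\,x$ for $\mu$-almost every $x$, where $y=\mathbf 1^\top A\Phi$. Condition 2 gives $y=0$, and hence $A=0$, a contradiction. So the probe errors are eventually bounded below. It remains to construct $V$.

**2. Cases (a) and (b).** In (a), let $I_1,\dots,I_n$ be the given balls, and let $\Omega$ be their union. In (b), let $\Omega=\Delta$ and take small closed balls around $n$ independent points of the support of $\mu$. Choose them so that no hyperplane intersects all of them and their complement has positive mass.

In both cases, compactness gives $\kappa>0$ such that every $\ell$ satisfies $|\ell(x)|\ge\kappa|\ell|$ throughout at least one ball. Let $V$ consist of the functions
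$$\langle p,x\rangle+\sum_{i=1}^nc_i\mathbf 1_{I_i}(x)\qquad\text{with}\qquad(n-1)c_1-c_2-\dots-c_n=\tfrac\kappa2(p_1-p_2). \tag{7}$$
The parameters $(p,c)$ form a space of dimension $2n-1$. In (b), distinct parameters give distinct functions. In (a), exactly the multiples of $(\mathbf 1,-\mathbf 1)$ give zero on $\Omega$, so the dimension is $2n-2$.

For condition 1, take $p=\ell$ and choose a ball $I_i$ on which $|\ell(x)|\ge\kappa|\ell|$. Solve (7) using $c_i$ alone. Then $|c_i|\le\kappa|\ell|/\sqrt2$, so no sign changes.

For condition 2, note that elements of $V$ are affine on each ball and, in (b), on the complement. If $y$ and every $yx_j$ are affine on one of these pieces, then $y$ is constant on it. Elements of $V$ have the same gradient on all pieces, so $y$ is a single constant.

Any representation of $yx_1$ then has $c_1=\dots=c_n=c$ and $p=(y,0,\dots,0)-c\mathbf 1$. The constraint in (7) reads $0=\kappa y/2$, so $y=0$.

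**3. Case (c).** Let $\Omega$ be the interior of $\Delta$, and let $V$ be spanned by the $3n-4$ monomials
$$x_1^3,\quad x_2^3,\quad x_1^2x_j,\quad x_1x_2x_j,\quad x_2^2x_j\qquad(3\le j\le n).$$
Put $a=\ell_1x_1$ and $b=\ell_2x_2$. Then
$$(a^2-ab+b^2)\,\ell(x)=a^3+b^3+(a^2-ab+b^2)\sum_{j\ge3}\ell_jx_j\ \in V .$$
The factor $a^2-ab+b^2$ is positive on $\Omega$ unless $\ell_1=\ell_2=0$. In that case, use $x_1^2\ell(x)\in V$. This proves condition 1.

Finally, suppose $yx_j=P_j\in V$ for all $j$. Then $x_iP_j=x_jP_i$ as polynomials, so $P_j=Qx_j$ for a single quadratic form $Q$. Since $Qx_3\in V$, the form $Q$ involves only $x_1$ and $x_2$. Then $Qx_1\in V$ forces $Q\in\mathbb Rx_1^2$, while $Qx_2\in V$ forces $Q\in\mathbb Rx_2^2$. So $Q=0$, which proves condition 2. ∎
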